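# Robust Multi-Agent Reinforcement Learning and Structured Bandits Over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ honest agents who face copies of one decision problem and communicate over a network containing any number of malicious agents. For $K$-armed bandits on undirected graphs, Vial, Shakkottai, and Srikant showed that agent $i$ can achieve regret $O((K/n+d_{\rm mal}(i))\log(T)/\Delta)$, where $d_{\rm mal}(i)$ counts its malicious neighbors. They asked whether such guarantees extend to reinforcement learning (RL).

We answer this question and determine the optimal coefficient of $\log T$ as a function of the instance, $n$, and $d_{\rm mal}(i)$. The characterization holds, under a mild regularity condition, for all problems with finitely many decisions and outcomes, including linear bandits and episodic Markov decision processes (MDPs). The single-agent Graves–Lai constant is divided by exactly $n$, and each malicious neighbor adds at most $1/(2\Delta)$, however large the problem is. On convex model classes, one algorithm attains the optimum at all instances simultaneously; without convexity this can be impossible. For tabular MDPs, we also give a polynomial-time algorithm with regret $O((H^2SA/n+d_{\rm mal}(i))\log(T)/\Delta)$ plus a term independent of $T$. The algorithms work on directed graphs and need no server, honest majority, or blocking.

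## 1 Introduction

A learner who shares an environment with many others should be able to profit from their experience. This is harder when some of them lie and no trusted party collects the data. Two examples illustrate the setting.

**Example 1.** Servers decide which product to display. Products have features, so a sale of one is informative about the others. Some servers are compromised.

**Example 2.** Robots repeat a multi-step task and pass policies to those within radio range. Links may be one-way, and a hijacked robot can advertise any policy.

### 1.1 Robust gossip for unstructured bandits

The gossip algorithms of [20, 4] give each of $n$ agents a *sticky set* of about $K/n$ arms to explore and spread the best arm through recommendations. Vial, Shakkottai, and Srikant made this approach robust by letting agents temporarily *block* neighbors who give poor advice. They first treated the complete graph [22]. In [23], which is our starting point, they proved
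$$R_T^{(i)}=O\Big(\Big(\frac Kn+d_{\rm mal}(i)\Big)\frac{\log T}{\Delta}\Big)+\text{(a polynomial term independent of $T$)}\tag{1}$$
whenever the honest agents form a connected undirected graph and the best arm lies in an honest sticky set. Here $\Delta$ is the gap between the two best arms.

### 1.2 Objective and challenges

The paper [23] closes by asking about RL. It also leaves unsettled whether the term $d_{\rm mal}(i)$ is unavoidable. We address the question behind both: *for a general decision problem, how much of the benefit of collaboration survives malicious neighbors?*

Sticky sets do not extend to this setting. An MDP has exponentially many policies, and a $1/n$ fraction of them can be as hard to search as all of them. Pooling data is also problematic, since a malicious neighbor can invent data from an entire network of imaginary agents. Finally, blocking is delicate. Honest agents sometimes give bad advice, and [23] shows that punishing it can delay learning doubly exponentially.

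### 1.3 Our contributions

Let $c(\theta)$ be the optimal single-agent coefficient of $\log T$ on an instance $\theta$.

**Exact regret:** We define a variant $C_{n,d}(\theta)$ of the Graves–Lai program [10]. At every regular instance, it is the smallest coefficient that can be guaranteed to all agents with $d$ malicious neighbors (Theorems 1 and 3). It satisfies
$$\frac{c(\theta)}n\le C_{n,d}(\theta)\le\frac{c(\theta)}n+\frac d{2\Delta}.\tag{2}$$
For MDPs, $\Delta$ is the usual action gap, which can be much larger than the gap between policies.

**One algorithm for all instances:** Algorithm 1 attains the right side of (2) on every problem. On convex classes, including unstructured and linear bandits, it attains $C_{n,d}(\theta)$ at every instance (Theorem 2). It sends $O(\sqrt{\log T})$ recommendations per edge. We also exhibit a nonconvex class on which no algorithm is optimal at all instances (Theorem 3), in contrast with the single-agent theory [8].

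**Efficient RL:** Algorithm 2 extends (1) to tabular MDPs with unknown transitions (Theorem 4). Specialized to bandits, it gives (1) on directed graphs and without the sticky set assumption.

**Gossip without blocking:** Both algorithms divide the *confidence level* among the agents. Each agent searches the whole problem but accepts a failure probability of about $T^{-1/n}$, which costs $1/n$ of the usual regret. All $n$ searches fail with probability about $1/T$. Repeated one-sided tests then carry a single success through the network.

### 1.4 Other related work

Without malicious agents, Newton, Ganesh, and Reeve [18] obtained asymptotically optimal gossip for unstructured bandits and listed robustness as an open direction. The decentralized bandit algorithms of [24, 25] filter neighbors' reports and need most of each neighborhood to be honest. Awerbuch and Kleinberg [1] allow dishonest agents in nonstochastic bandits, with communication at every step.

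For linear bandits [17] and tabular RL [5], robust algorithms with $\sqrt T$ regret are known given a central server and an honest majority. When a fixed fraction of agents is malicious, these per-agent bounds stop improving as agents are added. Maity and Mitra [16] give nearly tight estimation rates for robust federated $Q$-learning, again with a server and an honest majority. Lee and Panagou [15] prove convergence of decentralized $Q$-learning under edge attacks. We know of no earlier logarithmic regret bound with linear speedup for RL with malicious agents.

Several of our tools are borrowed:

- The information constraints go back to [12, 10], and the pattern of estimating, testing, and committing follows [13, 8].
- Judging advice by one's own samples is central to [1, 22, 23]. Amplifying weak local guarantees across agents appears in [11].
- Our lower bound uses a simulation argument in the style of [9].
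- The RL algorithm uses optimistic value iteration [2], gap-dependent reasoning related to [21], and one-sided sequential tests [19].

### 1.5 Organization

Section 2 gives the model and Section 3 the main algorithm. Sections 4 and 5 state the lower and upper bounds, and Section 6 treats efficient RL. Section 7 proves that the best decision spreads, and Section 8 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

**Communication network:** Agents are the vertices of a finite directed graph and share a clock. Honest agents follow a prescribed protocol. Malicious agents send arbitrary messages, possibly different ones to different recipients. They may collude and use the true model and the entire past, but not future randomness. We write $d_{\rm mal}(i)$ for the number of malicious in-neighbors of $i$. Our algorithms know only their own links and a number $n$ for which the following holds.

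**Assumption 1.** Every honest agent $i$ has a *team*: a set of $n$ honest agents, including $i$, each of which has a directed path to $i$ inside the set.

This holds whenever the honest agents form a connected undirected graph with at least $n$ vertices.

**Decision problem:** There are $K$ decisions, a finite outcome set $\mathcal O$, and a known reward function $r:[K]\times\mathcal O\to[0,1]$. A *model* $\theta=(\theta_k)_{k\in[K]}$ assigns an outcome distribution to each decision. The true model belongs to a known, arbitrary class $\Theta$. At time $t$, honest agent $i$ picks a decision $k_t^{(i)}$ and observes an independent draw from its distribution.

Let $\mu_k(\theta)$ be the mean reward, $\mu^\star(\theta)=\max_k\mu_k(\theta)$, and $\Delta_k(\theta)=\mu^\star(\theta)-\mu_k(\theta)$. Let $\mathcal K^\star(\theta)$ be the set of optimal decisions and $k^\star(\theta)$ its smallest element. We omit $\theta$ when it is the true model. We ignore the trivial case in which all decisions are optimal, and let $\Delta_{\min}$ be the smallest positive gap. The distance between models is $\max_k{\rm TV}(\theta_k,\lambda_k)$.

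**Objective:** The regret of agent $i$ is $R_T^{(i)}=\mathbb E\sum_{t\le T}\Delta_{k_t^{(i)}}$. A protocol is *consistent* if all honest agents have regret $o(T^a)$ for every $a>0$. This is required for every model in $\Theta$, every network satisfying Assumption 1, and every malicious strategy.

**Complexity measure:** Let $\Theta_k$ be the closure of $\{\lambda\in\Theta:k^\star(\lambda)=k\}$. Decision $k$ is optimal throughout $\Theta_k$. Define
$${\rm Alt}(\theta)=\bigcup_{k\notin\mathcal K^\star(\theta)}\Theta_k,\qquad I_x(\theta,\lambda)=\sum_kx_k\,{\rm KL}(\theta_k,\lambda_k).$$
For a closed set $\Gamma\subset{\rm Alt}(\theta)$, let
$$c_n(\theta;\Gamma)=\inf_{x\in(0,\infty)^K}\Big\{\sum_kx_k\Delta_k(\theta):\ I_x(\theta,\cdot)\ge\tfrac1n\text{ on }{\rm Alt}(\theta),\ \ I_x(\theta,\cdot)\ge1\text{ on }\Gamma\Big\}.\tag{3}$$
This is finite because ${\rm Alt}(\theta)$ is compact and excludes $\theta$. The Graves–Lai constant is $c(\theta)=c_1(\theta;\emptyset)$. We set
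$$C_{n,d}(\theta)=\sup_{|\Gamma|\le d}c_n(\theta;\Gamma),\qquad \bar C_{n,d}(\theta)=\max_{D\subset[K]\setminus\mathcal K^\star(\theta),\ |D|\le d}c_n\Big(\theta;\bigcup_{k\in D}\Theta_k\Big).\tag{4}$$
In both, an agent collects a $1/n$ share of the evidence against every alternative, and the full evidence against $d$ lies. A lie names a model in $C_{n,d}$ and a decision in $\bar C_{n,d}$. Clearly $c/n\le C_{n,d}\le\bar C_{n,d}$, with equality throughout when $d=0$.

Call $\lambda$ *hidden* if $\lambda_k=\theta_k$ for all $k\in\mathcal K^\star(\theta)$ and ${\rm KL}(\theta_k,\lambda_k)<\infty$ for all $k$. Write $\Gamma^\circ$ for the hidden models in $\Gamma$. A hidden $\lambda\in\Theta$ is *confusing* if $\mu^\star(\lambda)>\mu^\star(\theta)$. Every confusing model lies in ${\rm Alt}(\theta)^\circ$.

**Definition 1.** The model $\theta$ is *regular* if every element of ${\rm Alt}(\theta)^\circ$ is a limit of confusing models.

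Only the lower bound uses regularity. Section 5.2 verifies it for the standard classes.

**Episodic MDPs:** An MDP has $S$ states, $A\ge2$ actions, $H$ steps, and a fixed initial state. Its step-dependent transitions and rewards are unknown. Per-step rewards lie in $[0,1/H]$, so returns lie in $[0,1]$. A time step is an episode, a decision is a deterministic history-dependent policy, and an outcome is a trajectory. In Section 5, rewards are $\{0,1/H\}$-valued so that $\mathcal O$ is finite; Section 6 does not need this.

Let ${\rm gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The suboptimality of a policy is the expected sum of these gaps along its trajectory. Call $(h,s)$ *on-path* if an optimal policy reaches it with positive probability. For MDPs, $\Delta$ denotes the smallest positive gap at an on-path pair.

## 3 Algorithm

### 3.1 Key ideas

Each agent holds an *incumbent* decision, which it plays and recommends. In phase $j$, it audits the claim that the best decision is on a short list. A failed audit triggers a thorough comparison of all decisions.

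- **Shared confidence.** An audit overlooks the best decision with probability at most $e^{-j/n}$. A whole team does so with probability at most $e^{-j}$.
- **Recommendations only sharpen audits.** If a neighbor recommends the best decision, the audit overlooks it with probability at most $e^{-j}$.
- **Asymmetric errors.** The incumbent is always shortlisted, and shortlisted decisions are compared very accurately. Thus an agent that has found the best decision almost never loses it. The comparison is usually free, since the shortlist usually contains only optimal decisions.

A malicious neighbor makes one recommendation per phase, and the exponents $j$ sum to about $\log T$. Changing its lie between phases therefore gains it nothing, so blocking is unnecessary.

### 3.2 Formal definition

> **Algorithm 1** (executed by each honest agent). Start with any incumbent $B$. Phase $j=1,2,\ldots$ lasts $3Kj^3+\lceil\exp(j^2/2-j^{3/2})\rceil$ steps and uses the radius $\rho_j=j^{-1/8}$.
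>
> 1. **Exchange.** Send $B$ to all out-neighbors. Let $D$ be the set of decisions received, at most one per in-neighbor. Set $w_k=1$ for $k\in D$ and $w_k=1/n$ otherwise.
> 2. **Pilot.** Play each decision $\lceil\sqrt j\rceil$ times and form the empirical model $\hat\theta$. Let $U$ be the set of all models within $\rho_j$ of $\hat\theta$. Form the shortlist $P=\{B\}\cup\{k:\Delta_k(\hat\theta)\le\rho_j\}$.
> 3. **Audit.** Choose $x\in[\rho_j,j]^K$ to minimize $\sum_{k\notin P}x_k\Delta_k(\hat\theta)$ subject to
> $$I_x(\theta',\lambda)\ge w_k\quad\text{for all }\theta'\in U,\ k\notin P,\ \lambda\in\Theta_k.\tag{5}$$
> Play each $k$ another $\lceil jx_k\rceil$ times. If (5) is infeasible, or the empirical model of these plays is outside $U$, set $P=[K]$.
> 4. **Playoff.** Play each $k\in P$ another $j^3$ times. Let $B$ be the smallest $k\in P$ whose average reward in these plays is within $\rho_j$ of the largest.
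> 5. **Exploit.** Play $B$ until the phase ends.

Steps 2–4 use at most $3Kj^3$ plays. Only the incumbent is carried between phases.

## 4 Lower bound

### 4.1 Bad instance

Let $G_0$ be any connected undirected graph on $n$ honest agents with true model $\theta$. For each agent $i$ and each $l\in[d]$, create a path of $n$ malicious agents and join one of its ends to $i$. Then $d_{\rm mal}(i)=d$ for all $i$.

Fix models $\lambda^1,\ldots,\lambda^d$. The agents on each $l$-th path follow the honest protocol, but feed it outcomes simulated from $\lambda^l$.

### 4.2 Negative result

**Theorem 1.** *Let $\theta$ be regular and $\varepsilon>0$. There are models $\lambda^1,\ldots,\lambda^d$ such that, on the bad instance, every consistent protocol satisfies*
$$\liminf_{T\to\infty}\frac1{n\log T}\sum_{i\in G_0}R_T^{(i)}\ge C_{n,d}(\theta)-\varepsilon.$$
*This holds even if agents know the graph, share randomness, and exchange arbitrary messages at every step.*

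**Remark 1.** If agents see the network only through their own links, one malicious neighbor can simulate an entire attached path. The theorem then holds on every undirected graph with $n$ connected honest agents that each have $d$ malicious neighbors. This includes the line with a single malicious hub studied in [23].

**Remark 2.** The theorem limits guarantees that, like (1), depend on the network through $n$ and $d_{\rm mal}(i)$. It does not exclude smaller regret on a particular known graph, or under a known bound on the number of malicious agents.

*Proof sketch.* Agent $i$ and the nearest $n-1$ agents of its $l$-th path could be the honest ones. In that case, only $i$'s own samples count as evidence against $\lambda^l$. Also, the agents of $G_0$ must jointly rule out every confusing model. These requirements are the two constraints in (3). Appendix B gives the proof. ∎

## 5 Upper bounds

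### 5.1 Positive results

The results of this section are proved in Appendix C.

**Theorem 2.** *Let Assumption 1 hold. For every $\theta\in\Theta$, every malicious strategy, and every honest agent $i$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{R_T^{(i)}}{\log T}\le\bar C_{n,d_{\rm mal}(i)}(\theta)\le\frac{c(\theta)}n+\frac{d_{\rm mal}(i)}{2\Delta_{\min}}.$$
*If $\Theta$ is convex, then $\bar C_{n,d}=C_{n,d}$ for all $d$.*

**Remark 3.** On any class, an agent with no malicious neighbors has coefficient at most $c(\theta)/n$. At regular models, this equals the optimal average for $n$ agents who pool all their data and face no adversary.

*Proof sketch.* Section 7 shows that the exploitation steps contribute bounded regret. Except with very small probability, the shortlist is $\mathcal K^\star$ and only malicious neighbors recommend decisions outside it. The audit in phase $j$ then costs at most $(\bar C_{n,d_{\rm mal}(i)}+o(1))j$. ∎

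Without convexity, $C_{n,d}$ remains the optimal coefficient at each regular instance, but the optimal protocol may have to depend on the instance.

**Theorem 3.**

*(a) For every class $\Theta$ and every $\theta^0\in\Theta$, there is a consistent protocol with the following property. When the true model is $\theta^0$ and Assumption 1 holds, every honest agent has $\limsup_TR_T^{(i)}/\log T\le C_{n,d_{\rm mal}(i)}(\theta^0)$ against every malicious strategy.*

*(b) For $n\ge2$, there is a class of three regular models on which no consistent protocol has this property at all three.*

### 5.2 Special cases

**Corollary 1 (bandits).** *Let $\Theta$ consist of the Bernoulli bandits whose mean vectors lie in a given linear subspace. Every model with all means in $(0,1)$ is regular, and Algorithm 1 matches Theorem 1 there. In the unstructured case with $\mu_1>\mu_2\ge\cdots\ge\mu_K$ and $d\le K-1$,*
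$$C_{n,d}(\theta)=\sum_{k=2}^{d+1}\frac{\Delta_k}{{\rm kl}(\mu_k,\mu_1)}+\frac1n\sum_{k=d+2}^K\frac{\Delta_k}{{\rm kl}(\mu_k,\mu_1)},$$
*where ${\rm kl}$ is the Bernoulli divergence.*

In particular, the linear dependence on $d_{\rm mal}(i)$ in (1) is necessary.

**Corollary 2 (MDPs).** *Let $\Theta$ consist of all MDPs with given $S,A,H$. Every MDP whose reward probabilities lie in $(0,1)$ is regular. For every MDP,*
$$\bar C_{n,d}(\theta)\le\frac{c(\theta)}n+\frac d{2\Delta}.$$

The factor $1/2$ cannot be improved, as Corollary 1 shows for arms with equal small gaps and $\mu_1=1/2$.

## 6 Efficient reinforcement learning

Theorem 2 is asymptotic, and Algorithm 1 enumerates all policies. We now remove both limitations for MDPs, at the cost of the sharp constant.

**Assumption 2.** The optimal action is unique at every on-path pair.

In this section, incumbents and recommendations are deterministic Markov policies. Let $g$ be the smallest positive suboptimality of such a policy. Let $\bar d$ be one plus the largest in-degree of an honest agent. The algorithm does not know $g$, $\Delta$, or $\bar d$.

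### 6.1 Formal definition

The three subroutines below use an integer $L$, a confidence parameter $b$, and the incumbent $p$. Each call uses fresh data.

**Check($q$)** tests whether a recommendation $q$ beats $p$. For at most $L^3$ episodes, draw a uniform sign $\sigma$, and play $p$ if $\sigma=1$ and $q$ otherwise. An episode is *split* if it reaches a pair $(h,s)$ at which $p$ and $q$ differ. For the $N$-th split episode, let $X_N$ be $\sigma$ times the return. Stop as soon as
$$X_1+\cdots+X_N\ge\sqrt{2N\,(b+\log(N(N+1)))}.\tag{6}$$
If $N$ reaches $L^2$ before this happens, stop and raise an alarm.

**Scan** tests whether any policy beats $p$. First, play $p$ for $L^3$ episodes. Let $v_h(s)$ be the average return-to-go over the first $L^2$ visits to $(h,s)$, or $+\infty$ if there are fewer visits.

Then run at most $L^3$ further episodes. In each, follow $p$ until reaching a pair with $\max_{a\ne p_h(s)}\bar Q_h(s,a)\ge v_h(s)$. At that pair begin an *excursion*: take the maximizing action, and then act greedily for $\bar Q$ until the episode ends. If $L^2$ excursions occur, stop and raise an alarm.

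The table $\bar Q$ is recomputed before each episode. For a triple $z=(h,s,a)$, let $N_z$, $\hat r_z$, and $\hat{\mathsf P}_z$ be its visit count, average reward, and empirical transition law over past excursions. Set $\bar V_{H+1}=0$, $\bar V_h(s)=\max_a\bar Q_h(s,a)$, and
$$\bar Q_h(s,a)=\min\{1,\ \hat r_z+\hat{\mathsf P}_z\bar V_{h+1}+\beta(N_z,b)\},$$
with $\bar Q_h(s,a)=1$ if $N_z=0$. Here
$$\beta(N,y)=\sqrt{2(y+\gamma(N))/N},\qquad\gamma(N)=\log\big(2^{S+1}SAH\,N(N+1)\big).$$

**Reset** runs the ORLC algorithm of [7] for $L$ episodes with failure probability $L^{-14}$, treating pairs $(h,s)$ as states. The policy with the smallest optimality certificate becomes the incumbent.

> **Algorithm 2** (executed by each honest agent). Start with any incumbent. In phase $j$, set $L=2^{2^j}$ and $b=\log8+(12/n)\log L$. The phase lasts $L^{12}$ episodes and begins with rounds $0,1,\ldots,2n$ of $L^4$ episodes each.
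>
> 1. In round $0$, run Scan.
> 2. In each later round, send the incumbent to all out-neighbors and run Check on each in-neighbor's recommendation.
> 3. If any test in a round raises an alarm, run Reset once after that round's tests.
> 4. In all remaining episodes, play the incumbent.
>
> If the rounds or tests do not fit in their allotted time, play the incumbent for the whole phase.

Each episode takes polynomial computation, and each edge carries $O(n\log\log T)$ policies.

### 6.2 Regret bound

**Theorem 4.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 2 satisfies*
$$R_T^{(i)}\le C\Big(\frac{H^2SA}n+d_{\rm mal}(i)\Big)\frac{\log T}\Delta+C\Big(\frac{SAHn\bar d}g\Big)^C$$
*for every $T$, every honest agent $i$, and every malicious strategy.*

**Remark 4.** For $S=H=1$, we have $g=\Delta$ and obtain (1). For general MDPs, $g$ can be much smaller than $\Delta$. We have not optimized the degree of the additive term.

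**Remark 5.** The leading term has the right dependence on $S,A,n,d_{\rm mal}(i)$, and $\Delta$ when $d_{\rm mal}(i)\le SA$. Take $H=2$, $\Delta\le1/16$, and a uniformly random second state. In each state, give one action reward probability $1/2$ and the others $1/2-2\Delta$. Raising any of the $S(A-1)$ smaller second-step probabilities to $1/2+2\Delta$ gives a confusing model. Each visit to the modified triple costs $\Delta$ and yields information $O(\Delta^2)$. Hence $C_{n,d}=\Omega((SA/n+\min\{d,SA\})/\Delta)$.

*Proof sketch.* Each test misses an improvement with probability about $e^{-b}$. When the incumbent is optimal, Scan costs about $H^2SAb/\Delta$ and Check costs about $b/\Delta$. A phase contains one Scan and $2n$ Checks per malicious neighbor. Appendix D gives the proof. ∎

## 7 Gossip without blocking

We now prove that the best decision spreads under Algorithm 1. Call an agent *informed* if its incumbent is $k^\star$. We use two standard tail bounds, (F2) and (F3), from Appendix A.

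### 7.1 Finding and keeping the best decision

Condition on the past, the messages of phase $j$, and an agent's pilot. Suppose $k^\star\notin P$ and (5) is feasible. The set $U$ is a product of convex sets, and the true model $\theta$ lies in $\Theta_{k^\star}$. Applying (F3) to each decision, the audit passes with probability at most $\exp(-j\inf_{\theta'\in U}I_x(\theta',\theta))$. By (5), it follows that in every case
$$\mathbb P(k^\star\text{ is not in the playoff}\mid\text{past, messages})\le e^{-jw_{k^\star}}.\tag{7}$$

Choose $j_0$ so that $2\rho_j<\Delta_{\min}$ for $j>j_0$. For such $j$, a playoff containing $k^\star$ selects it whenever all its empirical distributions are within $\rho_j/2$ of the truth. By (F2), this fails with probability at most
$$\epsilon_j=K2^{|\mathcal O|}\exp(-j^{11/4}/2).\tag{8}$$

### 7.2 Spreading the best decision

**Lemma 1.** *For every honest agent $i$, the probability that $i$ is uninformed after the playoff of phase $J$ is at most $\exp(-J^2/2+O(J))$, uniformly over malicious strategies.*

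*Proof.* Fix a team of $i$, and let $W_j$ be its informed members after phase $j$. Say phase $j$ *slips* if some member has $k^\star$ in its playoff but ends the phase uninformed. For $j>j_0$, this has probability at most $n\epsilon_j$. Say phase $j$ *stalls* if $i\notin W_{j-1}$ and no member outside $W_{j-1}$ has $k^\star$ in its playoff.

Given the past and the messages, phase $j$ stalls with probability at most $e^{-j}$. There are two cases.

- If $W_{j-1}$ is empty, the $n$ members act independently within the phase. By (7), each misses $k^\star$ with probability at most $e^{-j/n}$.
- If $W_{j-1}$ is nonempty and omits $i$, a path from $W_{j-1}$ to $i$ contains an edge from an informed member to an uninformed one. The latter has $w_{k^\star}=1$, and (7) applies.

Suppose $J>j_0$ and $i\notin W_J$. Let $l$ be the last phase in $(j_0,J]$ that slips, or $l=j_0$ if none does. Incumbents are always shortlisted, so $W_l\subset\cdots\subset W_J$. Every phase in $(l,J]$ that does not stall enlarges this set. Hence all but at most $n$ of these phases stall.

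There are at most $(J+1)^n$ choices of the exceptional phases, and their indices sum to at most $nJ$. A union bound and successive conditioning give
$$\mathbb P(i\notin W_J)\le(J+1)^ne^{nJ-J(J+1)/2}\Big(e^{j_0(j_0+1)/2}+\sum_{l>j_0}n\epsilon_le^{l(l+1)/2}\Big).$$
The series converges by (8). ∎

## 8 Conclusion

Collaboration gives a linear speedup in logarithmic regret for general decision problems, including RL, even when malicious agents are in the majority. The additional price is the cost of refuting one lie per malicious neighbor. Two questions remain open. Can a single protocol attain $C_{n,d}$ at all tabular MDPs when $d\ge1$? Can the additive term in Theorem 4 be made independent of $g$?

## A Notes on appendices

Appendix B proves Theorem 1, Appendix C proves the results of Section 5, and Appendix D proves Theorem 4. We use three facts about distributions on a finite set $\mathcal O$. Here $\hat\nu$ is the empirical distribution of $N$ independent draws from $\nu$.

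- **(F1)** KL is jointly convex and lower semicontinuous. It is continuous in its second argument as a map into $[0,\infty]$.
- **(F2)** $\mathbb P({\rm TV}(\hat\nu,\nu)>\varepsilon)\le2^{|\mathcal O|}e^{-2N\varepsilon^2}$, by Hoeffding's inequality for each subset of $\mathcal O$.
- **(F3)** For convex $\mathcal C$, $\mathbb P(\hat\nu\in\mathcal C)\le\exp(-N\inf_{\nu'\in\mathcal C}{\rm KL}(\nu',\nu))$ [6].

To verify (F3), let $Q$ be the law of the sample conditioned on the event, and let $Q_t$ be its marginals. Then
$$-\log\mathbb P(\hat\nu\in\mathcal C)={\rm KL}(Q,\nu^{\otimes N})\ge\sum_t{\rm KL}(Q_t,\nu)\ge N\,{\rm KL}(\mathbb E_Q\hat\nu,\nu),$$
and $\mathbb E_Q\hat\nu\in\mathcal C$.

The next claim says that only hidden models matter in (3).

**Claim 1.** *For closed $\Gamma\subset{\rm Alt}(\theta)$,*
$$c_n(\theta;\Gamma)=\inf_{x\ge0}\Big\{\sum_kx_k\Delta_k:\ I_x(\theta,\cdot)\ge\tfrac1n\text{ on }{\rm Alt}(\theta)^\circ,\ \ I_x(\theta,\cdot)\ge1\text{ on }\Gamma^\circ\Big\},\tag{9}$$
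*where $x$ ranges over vectors supported on suboptimal decisions.*

*Proof.* Zeroing the optimal coordinates of a feasible point of (3) gives a feasible point of (9) with the same cost.

Conversely, let $x$ be feasible for (9), and set $x^M=(1+\varepsilon)x+\varepsilon\mathbf 1+M\mathbf 1_{\mathcal K^\star}$. The sets $\{\lambda\in\Gamma:I_{x^M}(\theta,\lambda)\le1\}$ are compact and decrease with $M$. A point in all of them would be hidden and satisfy $I_x(\theta,\lambda)<1$, which is impossible. So they are empty for large $M$. The same argument applies to ${\rm Alt}(\theta)$ with threshold $1/n$. Thus $x^M$ is feasible for (3) when $M$ is large, and its cost does not depend on $M$. Let $\varepsilon\to0$. ∎

## B Proof of Theorem 1

In the bad instance, every vertex $v$ runs the protocol on outcomes from some model $\theta^v$. Let $N_{v,k}(T)$ count its real or simulated plays of $k$.

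**Lemma 2.** *Let $\mathcal T$ be a connected set of $n$ vertices containing some $i\in G_0$, and let $\lambda$ be confusing for $\theta$. For any consistent protocol,*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{v\in\mathcal T}\sum_k\mathbb E[N_{v,k}(T)]\,{\rm KL}(\theta^v_k,\lambda_k)\ge1.$$

*Proof.* Let $\mathbb P$ be the law of the execution up to time $T$. Let $\mathbb P'$ be its law when $\theta^v$ is replaced by $\lambda$ for all $v\in\mathcal T$. Then $\mathbb P'$ is a valid execution with honest set $\mathcal T$ and true model $\lambda$, and it satisfies Assumption 1.

Decisions and messages follow the same rules under both laws. By the chain rule, the double sum in the statement equals ${\rm KL}(\mathbb P,\mathbb P')$.

Let $F$ be the event that $i$ plays decisions in $\mathcal K^\star(\theta)$ at least $T/2$ times. All these decisions are suboptimal under $\lambda$. Consistency and Markov's inequality give $\mathbb P(F^c)+\mathbb P'(F)=o(T^{a-1})$ for every $a>0$. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $\mathbb P(F^c)+\mathbb P'(F)\ge\frac12e^{-{\rm KL}(\mathbb P,\mathbb P')}$. The lemma follows. ∎

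We now choose the lies. By Claim 1, there is $\Gamma\subset{\rm Alt}(\theta)^\circ$ with $|\Gamma|\le d$ and $c_n(\theta;\Gamma)>C_{n,d}(\theta)-\varepsilon$. By regularity, there are sets $\Gamma_m$ of confusing models converging to $\Gamma$ element by element.

Near-optimal solutions of (9) for $\Gamma_m$ are bounded, since their costs are at most $c(\theta)+1$. By (F1), their limit points are feasible for $\Gamma$. Hence $\liminf_mc_n(\theta;\Gamma_m)\ge c_n(\theta;\Gamma)$, and we may assume that $\Gamma$ itself consists of confusing models. List them as $\lambda^1,\ldots,\lambda^d$, padding with $\theta$ if necessary.

For suboptimal $k$, let
$$x_k(T)=\frac1{n\log T}\sum_{i\in G_0}\mathbb E[N_{i,k}(T)].$$
The normalized regret in the theorem is $\sum_kx_k(T)\Delta_k$. If its limit inferior is infinite, we are done. Otherwise, pass to a subsequence that attains it and along which $x(T)\to x$.

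Lemma 2 with $\mathcal T=G_0$ gives $I_x(\theta,\lambda)\ge1/n$ for every confusing $\lambda$. By regularity and (F1), this extends to ${\rm Alt}(\theta)^\circ$.

For $\lambda^l\in\Gamma$, apply Lemma 2 to agent $i$ and the nearest $n-1$ vertices of its $l$-th path. The path vertices contribute zero. Averaging over $i$ gives $I_x(\theta,\lambda^l)\ge1$.

Thus $x$ is feasible for (9), and its cost is at least $c_n(\theta;\Gamma)>C_{n,d}(\theta)-\varepsilon$. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 2

Write $d=d_{\rm mal}(i)$ and $\bar C=\bar C_{n,d}(\theta)$.

**Exploitation.** By Lemma 1, step 5 of phase $j$ has expected regret at most $\exp(-j^{3/2}+O(j))$. This is summable.

**Atypical phases.** Call phase $j$ *typical* if both of the following hold:

- Agent $i$ and its honest in-neighbors start the phase informed.
- The empirical models from $i$'s pilot and audit (if any) are within $\rho_j/2$ of $\theta$.

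The pilot and audit each use at least $\sqrt j$ plays per decision. By Lemma 1 and (F2), a phase is atypical with probability $O(\exp(-j^{1/4}/2))$. Steps 2–4 cost at most $3Kj^3$, so atypical phases contribute bounded expected regret in these steps.

**Typical phases.** In a typical phase $j>j_0$, the pilot produces $P=\mathcal K^\star$, and $D'=D\setminus P$ has at most $d$ elements. Fix $\varepsilon>0$. For each possible $D'$, fix a vector $y$ of cost at most $\bar C+\varepsilon$ that is feasible for (3) with $\Gamma=\bigcup_{k\in D'}\Theta_k$.

We claim that $(1+\varepsilon)y$ is feasible for the audit once $j$ exceeds a deterministic threshold. It eventually lies in $[\rho_j,j]^K$. If (5) could fail for arbitrarily large $j$, there would be $k\notin\mathcal K^\star$, models $\theta'_m\to\theta$, and $\lambda_m\in\Theta_k$ with
$$I_y(\theta'_m,\lambda_m)<w_k/(1+\varepsilon).$$
By (F1), a limit point $\lambda\in\Theta_k$ would have $I_y(\theta,\lambda)<w_k$. This contradicts the choice of $y$.

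For suboptimal $k$, the ratio $\Delta_k(\hat\theta)/\Delta_k$ is within $\rho_j/\Delta_{\min}$ of one. Hence the chosen allocation has true cost at most $(1+o(1))(1+\varepsilon)(\bar C+\varepsilon)$. The audit passes, so the playoff uses only optimal decisions. The pilot and the rounding cost $O(K\sqrt j)$. As $\varepsilon$ was arbitrary, steps 2–4 cost at most $(\bar C+o(1))j$.

If time $T$ lies in phase $J$, then $\log T\ge(J-1)^2/2-(J-1)^{3/2}$. Therefore $\sum_{j\le J}j\le(1+o(1))\log T$, which proves the first inequality.

**The explicit bound.** If $\lambda\in\Theta_k^\circ$, then $\mu_k(\lambda)\ge\mu^\star(\theta)$. Pinsker's inequality gives ${\rm KL}(\theta_k,\lambda_k)\ge2\Delta_k^2$. Take a near-optimal solution of (9) for $\Gamma=\emptyset$ and add $1/(2\Delta_k^2)$ to each coordinate $k\in D$. The result is feasible for $\Gamma=\bigcup_{k\in D}\Theta_k$, which proves the second inequality.

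**Convex classes.** The argument is a standard one in robust linear programming [3]. If $\Theta$ is convex, so is every $\Theta_k^\circ$. Fix $D$ as in (4) and a number $v<c_n(\theta;\bigcup_{k\in D}\Theta_k)$. It suffices to show $C_{n,d}(\theta)\ge v$.

Let $X$ be the compact convex set of vectors in (9) that have cost at most $v$ and satisfy the $1/n$ constraints. If $X$ is empty, then $c_n(\theta;\emptyset)\ge v$ and we are done.

Otherwise, each $x\in X$ has $I_x(\theta,\lambda)<1$ for some $\lambda\in\bigcup_{k\in D}\Theta_k^\circ$. By compactness, finitely many models $\lambda^1,\ldots,\lambda^M$ suffice. The minimax theorem gives probability weights $\omega_m$ with
$$\sum_m\omega_mI_x(\theta,\lambda^m)<1\quad\text{for all }x\in X.$$
Assign each $\lambda^m$ to one set $\Theta_k^\circ$, $k\in D$, that contains it. Replace each group by its weighted average. By convexity of KL, the inequality persists. We obtain a set $\Gamma$ of at most $d$ models for which no $x\in X$ is feasible in (9). Hence $c_n(\theta;\Gamma)\ge v$. ∎

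### C.2 Proof of Theorem 3

**Part (a).** Let $P_0=\mathcal K^\star(\theta^0)$. Start Algorithm 1 with $B\in P_0$ and modify it as follows.

- An agent with $B\notin P_0$ sends the empirical model from its last playoff, which necessarily included all decisions. It skips steps 2–3 and uses $P=[K]$.
- An agent with $B\in P_0$ sends nothing. It skips the pilot and uses $\hat\theta=\theta^0$ and $P=P_0$. In (5), the threshold for $\lambda\in{\rm Alt}(\theta^0)$ is $1$ if $\lambda$ is within $\rho_j$ of a received model, and $1/n$ otherwise.

We first check consistency under an arbitrary true model $\theta$. If $k^\star(\theta)\in P_0$, this decision is in every playoff and no phase stalls.

Otherwise, $\theta\in{\rm Alt}(\theta^0)$. Call an agent informed after phase $j$ if it holds $k^\star(\theta)$ and its playoff model is within $\rho_j/2$ of $\theta$. An informed agent shortlists everything in the next phase. Since $\rho_j/2\le\rho_{j+1}$, its message gives $\theta$ threshold $1$ at every recipient. Thus (7) and (8) apply as before.

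In both cases, the proof of Lemma 1 is unchanged, and exploitation has bounded regret. All other steps total $O(\log^2T)$ plays, so the protocol is consistent.

Now let $\theta=\theta^0$ and $d=d_{\rm mal}(i)$. In a typical phase, only malicious neighbors send models. By the argument of Appendix C.1, it suffices to show that the audit has value at most $(1+\varepsilon)(C_{n,d}(\theta)+\varepsilon)$ for large $j$, uniformly over the received models.

Suppose this fails along a sequence of phases and received lists. Pass to a subsequence along which the lists have constant length and converge. Let $\Gamma$ be the set of limits that lie in ${\rm Alt}(\theta)$. Choose $y$ feasible for (3) with cost at most $C_{n,d}(\theta)+\varepsilon$.

Every limit point of models with threshold $1$ lies in $\Gamma$, and every limit point of the remaining models lies in ${\rm Alt}(\theta)$. The semicontinuity argument of Appendix C.1 shows that $(1+\varepsilon)y$ is eventually feasible along the subsequence. This is a contradiction.

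**Part (b).** Take four Bernoulli arms and the three mean vectors
$$\theta=(\tfrac12,\tfrac13,\tfrac13,\tfrac13),\qquad\lambda=(\tfrac12,\tfrac23,\tfrac1{100},\tfrac13),\qquad\lambda'=(\tfrac12,\tfrac23,\tfrac13,\tfrac1{100}).$$
Both $\lambda$ and $\lambda'$ are confusing for $\theta$, and neither has a hidden alternative. So all three models are regular, and $C_{n,d}(\lambda)=0$ for all $d$.

Let $a={\rm kl}(\frac13,\frac23)$ and $\kappa={\rm kl}(\frac13,\frac1{100})$, and note that $\kappa>2a$. We have
$$I_x(\theta,\lambda)=ax_2+\kappa x_3,\qquad I_x(\theta,\lambda')=ax_2+\kappa x_4.$$
Making these at least $w$ and $w'$ costs at least $(w+w')/(6\kappa)$, with equality attainable at $x_2=0$. Hence $C_{n,1}(\theta)=(1+1/n)/(6\kappa)$.

Suppose a consistent protocol has the property in (a) at $\lambda$. Consider the bad instance with true model $\theta$, $d=1$, and $\lambda^1=\lambda$. Each attached path is itself a valid honest set with true model $\lambda$. Its vertices therefore play arms other than $2$ only $o(\log T)$ times in expectation.

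Since $\lambda_2=\lambda'_2$, these vertices contribute $o(\log T)$ to the sum in Lemma 2 for both $\lambda$ and $\lambda'$. Each $i\in G_0$ must then meet both constraints at level $1$ by itself. Its regret coefficient is at least $2/(6\kappa)>C_{n,1}(\theta)$. ∎

### C.3 Proof of Corollary 1

The class is closed and convex. Let $\lambda\in\Theta_k^\circ$ with $k$ suboptimal under $\theta$. Finiteness of KL puts all means of $\lambda$ in $(0,1)$. Moreover, $\mu_k(\lambda)\ge\mu^\star(\theta)>\mu_k(\theta)$. So $\lambda+\varepsilon(\lambda-\theta)$ is confusing for small $\varepsilon>0$, which proves regularity.

In the unstructured case, the minimum of $I_x(\theta,\cdot)$ over $\Theta_k^\circ$ is $x_k{\rm kl}(\mu_k,\mu_1)$. It is attained by raising $\mu_k$ to $\mu_1$. Thus (9) separates across arms. By convexity of ${\rm kl}(\cdot,\mu_1)$, the ratio $\Delta_k/{\rm kl}(\mu_k,\mu_1)$ is nonincreasing in $k$. The maximizing set in (4) is therefore $D=\{2,\ldots,d+1\}$. ∎

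### C.4 Proof of Corollary 2

The class is compact, being a continuous image of a compact parameter set. Let $k$ be a suboptimal policy under $\theta$, and let $\lambda\in\Theta_k^\circ$. All gaps below refer to $\theta$.

**Regularity.** Under $\theta$, policy $k$ visits some triple $z$ of positive gap with positive probability. No policy in $\mathcal K^\star(\theta)$ visits $z$ under $\theta$. Since $\lambda$ is hidden, none does so under $\lambda$ either.

As ${\rm KL}(\theta_k,\lambda_k)<\infty$, policy $k$ also visits $z$ under $\lambda$, and the reward probability there is below one. Raising it slightly makes $k$ strictly better than $\mu^\star(\theta)$ and keeps the model hidden. So $\lambda$ is a limit of confusing models.

**The bound.** Let $F$ be the event that $k$ takes an action of positive gap, and let $u$ be its probability under $\theta$. Let $k'$ follow $k$ until just before the first such action and act optimally afterward. Then $k'\in\mathcal K^\star(\theta)$. In particular, the first such action occurs on-path, so $\Delta_k\ge u\Delta$.

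Since $\lambda_{k'}=\theta_{k'}$, the laws $\theta_k$ and $\lambda_k$ agree outside $F$, and both give $F$ probability $u$. As $\mu_k(\lambda)\ge\mu^\star(\theta)$, their mean returns conditional on $F$ differ by at least $\Delta_k/u$. Pinsker's inequality for the conditional laws gives
$${\rm KL}(\theta_k,\lambda_k)\ge2u(\Delta_k/u)^2\ge2\Delta_k\Delta.$$
Adding $1/(2\Delta_k\Delta)$ to $x_k$ thus enforces the constraint on $\Theta_k^\circ$ at cost $1/(2\Delta)$. Claim 1 completes the proof. ∎

## D Proof of Theorem 4

In this appendix, $O(\cdot)$ hides absolute constants, and $\iota=S+\log(SAH/\Delta)$. We take $L_0=C_0(SAHn\bar d/g)^{C_0}$ for a sufficiently large absolute constant $C_0$. Each requirement on $L$ below says that $L$ exceeds a fixed polynomial in these parameters and $\log L$, so all of them hold for $L\ge L_0$.

### D.1 Basic facts

Take a policy that is optimal at every pair and change its action at one on-path pair. The loss is the probability of reaching that pair times the gap of the new action. This is positive by Assumption 2, so it is at least $g$. Consequently, $\Delta\ge g$, and optimal policies reach every on-path pair with probability at least $g$.

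We use the following guarantee for ORLC [7, Section 4.1], stated there for time-homogeneous MDPs with per-step rewards in $[0,1]$. In each episode, ORLC plays a deterministic Markov policy and outputs a certificate. With probability at least $1-\delta$, every certificate bounds the suboptimality of its policy from above, and at most
$$\tilde O\big((SAH^2/\varepsilon^2+S^2AH^3/\varepsilon)\log(1/\delta)\big)$$
certificates exceed $\varepsilon$. We apply this with $SH$ states and $\varepsilon=g/2$. For $L\ge L_0$, Reset therefore returns an optimal policy with probability at least $1-L^{-14}$.

**Claim 2.** *Let $\alpha,y\ge1$. Suppose $\Delta\bar N\le2R$ and $R\le\alpha+\sqrt{\alpha\bar N(y+\log(\bar N+1))}$. Then $R=O(\alpha(y+\log(\alpha/\Delta))/\Delta)$.*

*Proof.* The hypotheses give either $\bar N\le4\alpha/\Delta$ or $\bar N\le16\alpha(y+\log(\bar N+1))/\Delta^2$. In both cases, $\bar N=O(\alpha(y+\log(\alpha/\Delta))/\Delta^2)$. Substitute this into the upper bound on $R$. ∎

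### D.2 The two tests

Let $\zeta=e^{-b}+2L^{-14}$. By the choice of $b$, we have $\zeta\le L^{-12/n}/4$ for $L\ge4$.

**Lemma 3.** *Let $L\ge L_0$.*

*(a) If $q$ is optimal and $p$ is not, Check($q$) raises an alarm with probability at least $1-\zeta$.*

*(b) If $p$ is optimal, Check($q$) has expected regret $O((b+\iota)/\Delta)$ and raises an alarm with probability at most $1/L$. Both quantities are zero if $q$ is also optimal.*

*Proof.* An episode is split with the same probability $u$ under $p$ and $q$. Trajectories that are not split also have the same probabilities under both policies. Write $V^p,V^q$ for the expected returns. If $u>0$, the $X_N$ are therefore i.i.d. in $[-1,1]$ with mean $(V^p-V^q)/(2u)$.

(a) This mean is negative. By Hoeffding's inequality, (6) ever holds with probability at most $\sum_Ne^{-b}/(N(N+1))=e^{-b}$. Also $u\ge V^q-V^p\ge g$. Hence $L^3$ episodes contain fewer than $L^2$ split ones with probability at most $L^{-14}$.

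(b) If $u=0$, there is no regret and no alarm. By Assumption 2, this covers every optimal $q$. Otherwise, the first disagreement occurs on-path, so $V^p-V^q\ge u\Delta$.

Let $N$ be the final number of split episodes and $\bar N=\mathbb EN$. By Wald's identity, the expected regret is
$$R=\frac{V^p-V^q}{2u}\,\bar N=\mathbb E[X_1+\cdots+X_N].$$
In particular, $\Delta\bar N\le2R$. The final sum exceeds the boundary in (6) by at most one. The Cauchy–Schwarz and Jensen inequalities give
$$R\le1+\sqrt{2\bar N(b+2\log(\bar N+1))}.$$
Claim 2 with $\alpha=4$ and $y=b$ bounds $R$. Then $\bar N\le2R/\Delta\le L$, so an alarm has probability at most $\bar N/L^2\le1/L$. ∎

**Lemma 4.** *Let $L\ge L_0$.*

*(a) If $p$ is not optimal, Scan raises an alarm with probability at least $1-\zeta$.*

*(b) If $p$ is optimal, Scan has expected regret $O(H^2SA(b+\iota)/\Delta)$ and raises an alarm with probability at most $1/L$.*

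*Proof.* Let $\eta=g/(2SH)$. Let $\mathcal E$ be the event that $|v_h(s)-V_h^p(s)|\le\eta$ at every pair that $p$ reaches with probability at least $\eta$. Hoeffding's inequality, applied to the visit counts and to the returns-to-go, gives $\mathbb P(\mathcal E^c)\le L^{-14}$.

We realize the second stage as follows. For each episode, draw a trajectory of $p$, to be followed until an excursion starts. For each triple $z$, draw an independent sequence of reward and transition samples, to be used in order during excursions.

Let $Y$ be the smallest $y\ge0$ such that, for all $z$ and $N\ge1$, the first $N$ samples of $z$ satisfy
$$|\hat r_z-r_z|+{\rm TV}(\hat{\mathsf P}_z,\mathsf P_z)\le\beta(N,y).$$
Here $r_z$ and $\mathsf P_z$ are the true mean reward and transition law. Hoeffding's inequality, (F2), and a union bound give $\mathbb P(Y>y)\le e^{-y}$. Thus $\mathbb EY\le1$. When $Y\le b$, backward induction gives $\bar Q\ge Q^\star$ in every episode.

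(a) The expected sum of gaps under $p$ is at least $g$. Hence some pair $(h,s)$ is reached with probability at least $2\eta$ and has ${\rm gap}_h(s,p_h(s))\ge2\eta$. On $\mathcal E\cap\{Y\le b\}$,
$$\max_{a\ne p_h(s)}\bar Q_h(s,a)\ge V_h^\star(s)\ge V_h^p(s)+2\eta\ge v_h(s).$$
So every drawn trajectory through $(h,s)$ triggers an excursion. There are at least $L^2$ such trajectories except with probability $L^{-14}$. This proves (a).

(b) Condition on a first stage in which $\mathcal E$ holds. Then $v_h(s)\ge V_h^\star(s)-\Delta/2$ at all on-path pairs.

Consider an excursion that starts at $(h,s,a)$ and continues with the greedy policy $\pi$. Its conditional expected regret is $\ell=V_h^\star(s)-Q_h^\pi(s,a)\ge\Delta$. The rule for starting it gives
$$\bar Q_h(s,a)-Q_h^\pi(s,a)\ge\ell-\Delta/2\ge\ell/2.\tag{10}$$

For $z=(h',s',a')$, define $e(z)=\bar Q_{h'}(s',a')-r_z-\mathsf P_z\bar V_{h'+1}$. By telescoping, the left side of (10) is the conditional expectation of the sum of $e(z)$ along the excursion. Moreover, $e(z)\le1$ if $N_z=0$, and $e(z)\le2\beta(N_z,b+Y)$ otherwise.

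Let $N$ be the total number of excursions. Each triple is visited at most once per episode, and the final counts satisfy $\sum_z\sqrt{N_z}\le H\sqrt{SAN}$. Hence, for $N\ge1$, the sum of $e(z)$ over all excursions is at most
$$SAH+4H\sqrt{2SAN(b+Y+\gamma(N))}.$$

Let $R$ be the conditional expected regret, $\bar N=\mathbb EN$, and $y=b+1+\log(2^{S+1}SAH)$. Using (10) and the Cauchy–Schwarz and Jensen inequalities, we obtain
$$\Delta\bar N\le R\le2SAH+8H\sqrt{2SA\bar N(y+2\log(\bar N+1))}.$$
Claim 2 with $\alpha=256H^2SA$ bounds $R$, and $\bar N\le R/\Delta\le L/2$. The event $\mathcal E^c$ adds at most $L^{-11}$ to the regret. Finally, an alarm has probability at most $1/(2L)+L^{-14}\le1/L$. ∎

### D.3 Spreading an optimal policy

Call an agent informed if its incumbent is optimal.

**Lemma 5.** *In a phase with $L\ge L_0$, each honest agent $i$ is informed after round $2n$ with probability at least $1-3L^{-12}$, whatever happened before the phase.*

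*Proof.* Fix a team of $i$ and consider three bad events.

1. Some Reset by a member returns a suboptimal policy. This has probability at most $n(2n+1)L^{-14}\le L^{-12}$.
2. No member starts informed and none raises an alarm in round $0$. By Lemma 4 and independence, this has probability at most $\zeta^n\le L^{-12}$.
3. At least $n$ of the rounds $1,\ldots,2n$ *stall*. A round stalls if it starts with some member informed and $i$ uninformed, and no uninformed member raises an alarm.

In a round that starts as in item 3, some uninformed member receives an optimal policy from an informed one. By Lemma 3, the round stalls with conditional probability at most $\zeta$. So the third event has probability at most $\binom{2n}n\zeta^n\le L^{-12}$.

Suppose none of the three events occurs. Then informed members stay informed, and some member is informed after round $0$. While $i$ is uninformed, each round that does not stall informs a new member. More than $n$ rounds do not stall, so $i$ becomes informed. ∎

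### D.4 Completing the proof

Phases with $L<L_0^2$ have total length at most $2L_0^{24}$. Consider a later phase. Lemma 5 applies to it and to its predecessor, whose parameter is $\sqrt L$. In particular, the episodes after round $2n$ have expected regret at most $3$.

Call a round *clean* if $i$ and all its honest in-neighbors start it informed. A round is unclean only if one of these agents ended the previous phase uninformed or has since had a failed Reset. This has probability at most
$$\bar d\,\big(3L^{-6}+(2n+1)L^{-14}\big)\le4\bar dL^{-6}.$$
The rounds contain at most $L^5$ episodes in total, so unclean rounds have expected regret $O(1)$.

In clean rounds, Checks of honest recommendations are free. The other tests are one Scan and at most $2n\,d_{\rm mal}(i)$ Checks. Each triggers a Reset with probability at most $1/L$. A Reset costs at most $L+L^4L^{-14}$ in expectation, including the rest of its round. By Lemmas 3 and 4, and since $nb=O(n+\log L)$, the phase has expected regret
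$$O\Big(\big(H^2SA+n\,d_{\rm mal}(i)\big)\frac{b+\iota}\Delta\Big)=O\Big(\Big(\frac{H^2SA}n+d_{\rm mal}(i)\Big)\frac{\log L+n\iota}\Delta\Big).$$

It remains to sum over the phases begun by time $T$. The values of $\log L$ double from phase to phase, and the last such phase has $L^6\le T$. Their sum is therefore $O(\log T)$. The term $n\iota$ exceeds $\log L$ in only $O(\log(2n\iota))$ phases, and its contribution in those phases is polynomial in the parameters and independent of $T$. Adding $2L_0^{24}$ gives the stated bound. ∎
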